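\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,float}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mubar}{\bar{\mu}}
\newcommand{\Stloc}{S_{\mathrm{loc}}}
\newcommand{\Stdec}{S_{\mathrm{dec}}}
\newcommand{\Vloc}{V_{\mathrm{loc}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}

\title{The Communication Complexity of Decision-Relevant Non-Stationarity in Decentralized Heterogeneous Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
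A network of $N$ heterogeneous agents plays a $K$-armed bandit for $T$ rounds and wants to follow the arm with the best agent-average reward. Local means change $\Stloc$ times, while the best common arm switches $\Stdec\le\Stloc$ times. It is known that regret need not depend on $\Stloc$. We show that communication must, and we determine the whole trade-off. Suppose that any agent may call a network-wide synchronization at any time. For regret $\tau$ per agent and per switch, the necessary and sufficient number of synchronizations is $T/\tau^2+\min\{\Stloc,T/\tau\}$, up to logarithmic factors. In particular, the minimax regret $\widetilde\Theta(\sqrt{\Stdec KNT})$ costs $\widetilde\Theta(\Stdec N/K+\min\{\Stloc,\sqrt{\Stdec NT/K}\})$ synchronizations. One algorithm attains both rates without knowing either count, and without conditions on margins or on the spacing of switches. The lower bound covers all event-triggered protocols with unlimited messages. Both bounds extend to gradual local drift.
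\end{abstract}

\section{Introduction}

Agents in a federated service see different rewards, and those rewards move over time. To keep playing the action that is best for the whole population, the agents have to talk. In a stationary environment logarithmically many exchanges suffice \citep{shi2021}. In a changing one the common decision can go stale at any moment, and no single agent can see that it has.

\citet{peng2026} separated two measures of change in this setting: the number $\Stloc$ of rounds in which some local mean changes, and the number $\Stdec$ of switches of the best common arm. The DRFC algorithm of that paper has no regret term in $\Stloc$. It gets there by polling the network at a fixed period, and the accompanying lower bounds leave open whether such monitoring is needed. The obvious alternative is to restart at every local alarm. That is quiet when nothing happens, but it pays regret for every local change. How often must the agents communicate, and which count decides?

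We answer this question up to logarithmic factors. Write the target regret as $N\Stdec\tau$, so that $\tau$ is the cost of one switch to one agent. Over the whole nontrivial range of attainable $\tau$, the optimal number of synchronizations is
\begin{equation}\label{eq:headline}
\widetilde\Theta\Bigl(\frac{T}{\tau^2}+\min\Bigl\{\Stloc,\frac{T}{\tau}\Bigr\}\Bigr).
\end{equation}
Read in the other direction, \eqref{eq:headline} is a phase transition. With a budget of $B$ synchronizations, a switch costs about $T/B$ if $B\ll\Stloc$ and about $\sqrt{T/B}$ if $B\gg\Stloc$, until the statistical or delay limit is reached. The transition is set by the number of \emph{local} changes, even if almost none of them affects the decision.

\paragraph{A two-agent illustration.}
Let arm~2 be either high or low at each of two agents, and let it beat arm~1 on average only when it is high at both. Normally exactly one agent is high, and that agent is redrawn every $\tau$ rounds. An agent who is high cannot tell a normal period from a decision switch. If both agents stay silent in normal periods, they also stay silent at a switch. So they must report changes that later turn out to have cancelled. This is the second term of \eqref{eq:headline}. The first term comes from changes of size about $1/\tau$, which a large network detects quickly but a single agent needs $\tau^2$ rounds to see.

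The harder direction is to show that there is no other obstacle. Our algorithm, Sentinel-Triggered Auditing (STA), assigns each arm a ladder of random agents who test their own rewards for change. Their silence certifies that the \emph{network} average has hardly moved. An alarm shortens the time between synchronizations, but it does not erase the evidence about the decision.

\paragraph{Contributions.}
\textbf{(1) Optimal regret with optimal communication.} STA attains \eqref{eq:headline} without knowing $\Stloc$, $\Stdec$ or any gap (Theorem~\ref{thm:upper}).
\par\noindent
\textbf{(2) Necessity of monitoring.} Both terms of \eqref{eq:headline} are required of every protocol, even one that knows both counts (Theorem~\ref{thm:lower}).
\par\noindent
\textbf{(3) Necessity of local triggers.} Protocols that schedule communication from shared data alone can need $\widetilde\Omega(\sqrt T)$ synchronizations where STA uses $O(\log T)$ (Theorem~\ref{thm:scheduled}).
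\par\noindent
\textbf{(4) Gradual drift.} Under a local variation budget $\Vloc$, the count $\Stloc$ in \eqref{eq:headline} becomes $\min\{\Stloc,\sqrt{\Vloc T/\tau}\}$, unless $\Vloc$ is very small (Theorem~\ref{thm:drift}).

We first give the model and two sampling lemmas, then the algorithm, the lower bounds and the extension. The supplement contains all proofs.

\section{Related Work}

\paragraph{Non-stationary bandits.}
For one agent, Exp3.S has regret $\widetilde O(\sqrt{SKT})$ when the number $S$ of switches is known \citep{auer2002}. \citet{auer2019} removed this knowledge for distribution changes, \citet{suk2022} and \citet{abbasi2023} for best-arm switches, and \citet{zhang2026} for arbitrary comparator sequences against an oblivious adversary. From this line we take randomized re-exploration and the rule of restarting once every arm has been refuted. Our random weights on dyadic intervals are related to Zhang's randomized learning rates and to precision sampling \citep{andoni2011}. All these bandit algorithms see their data at once.

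\paragraph{Decentralized heterogeneous bandits.}
Communication-efficient and event-triggered algorithms are known for stationary rewards \citep{wang2020,shi2021,li2022}. For adversarial local rewards, \citet{yi2023} and \citet{qiu2026} bound static regret and gossip in every round. The closest work is \citet{peng2026}, whose main bound needs positive margins and long regimes. In the batched model, \citet{esfandiari2021} show that one change forces regret $\Omega(T/B)$ with $B$ batches, and they ask about more changes. A batched learner sees nothing between updates, whereas our agents see their own rewards and may interrupt. This is what makes the rate $\sqrt{T/B}$ possible.

\paragraph{Distributed change detection and monitoring.}
Fusing local alarms is classical \citep{tartakovsky2008}. So is staying silent while local streams follow a shared prediction \citep{cormode2005}, and \citet{liu2012} show that a distributed counter is cheaper to track when its increments are random. In those problems observations are free. Here each one costs regret, and most arms can be watched by only a few agents. We spread that effort by the work-investment idea of \citet{levin1987}. Our cancellation bound uses the cut-and-paste property of communication protocols \citep{baryossef2004}.

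\section{Problem Formulation}

\paragraph{Reward and communication model.}
There are $N\ge2$ agents, $K\ge2$ arms and $T\ge2$ rounds. In round $t$ agent $i$ chooses an arm $A_{i,t}$ and sees only $X_{i,A_{i,t},t}$. Agents have private and public coins.

\begin{assumption}[Oblivious rewards]\label{ass:rewards}
The rewards $X_{i,a,t}\in[0,1]$ are independent of each other and of the coins. Their means $\mu_{i,a,t}$ are arbitrary and fixed in advance.
\end{assumption}

\begin{assumption}[Event-triggered synchronization]\label{ass:sync}
After any round $t$, any agent may \emph{call} a synchronization. Just before round $t+D+1$, every agent then receives every agent's history up to round $t$. The delay $D\ge0$ is known. No other information passes between agents.
\end{assumption}

Let $B_T$ be the number of rounds after which a call is made. A server corresponds to $D=0$. On a time-varying graph with flooding time $D_G$ one can take $D=2D_G$, by flooding first the call and then the replies. Public coins can be replaced by one initial synchronization, at the price of $ND$ regret. Any message-passing protocol can be simulated with $D=0$ by calling whenever a message is sent. Hence our lower bounds on $B_T$ also bound the number of non-silent rounds on any graph.

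\paragraph{Decision-relevant non-stationarity.}
Let $\mubar_{a,t}=\frac1N\sum_i\mu_{i,a,t}$. Choose maximizers $a_t^\star\in\arg\max_a\mubar_{a,t}$ with as few switches as possible; ties are allowed. Following \citet{peng2026}, put
\[
\Stloc=\sum_{t=2}^T\1\{\mu_{i,a,t}\ne\mu_{i,a,t-1}\text{ for some }i,a\},\qquad
\Stdec=\sum_{t=2}^T\1\{a_t^\star\ne a_{t-1}^\star\}.
\]
Then $\Stdec\le\Stloc$. We write $\bar S=\Stdec+1$. A \emph{regime} is a maximal interval on which $a_t^\star$ is constant. For integers $S\le L$, the class $\cI(S,L)$ consists of the instances with $\Stdec\le S$ and $\Stloc\le L$.

\paragraph{Regret.}
With $\Delta_t(a)=\mubar_{a_t^\star,t}-\mubar_{a,t}$, the regret is
\begin{equation}\label{eq:regret}
R_T=\sum_{t=1}^T\sum_{i=1}^N\Delta_t(A_{i,t}).
\end{equation}
Each pull is charged its global gap, as is usual in federated bandits. \citet{peng2026} charges the local gap $\mu_{i,a_t^\star,t}-\mu_{i,A_{i,t},t}$ instead. The two agree in expectation when all agents sample from the same distribution. However, running Exp3.S separately at each agent already makes the local version sublinear, whether or not anyone plays the common best arm. We therefore use \eqref{eq:regret} to study communication.

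For a set $I$ of rounds, $\mu_i(a,I)$, $\mubar(a,I)$ and $\Delta(a,I)$ denote sums over $t\in I$.

\section{Certification by Silence}

Fix $\delta\in(0,1)$. Let $T_0$ be the least power of two that is at least $T$, and set
\[
\lambda=\ln(32KT_0^6/\delta),\qquad \gamma=10\lambda^2,\qquad \Gamma=60\lambda^4 .
\]
Note that $\lambda\ge\max\{8,\,2+\log_2T_0,\,1+\ln K\}$. In this section $\tau\le T_0$ is a power of two.

\paragraph{Random-precision schedules.}
A \emph{window} is an interval $W$ whose length is a power of two, at most $T_0$. Its \emph{cells} are $W$ and the intervals obtained from it by repeated halving. A \emph{schedule} on $W$ draws an independent uniform $u_I\in(0,1]$ for each cell and sets
\[
w_I=\min\{|I|/u_I,\,|W|\},\qquad
\theta_I=\tau\sqrt{|I|/w_I}=\tau\sqrt{\max\{u_I,\,|I|/|W|\}}.
\]
Sampling an arm at rate about $w_I/\tau^2$ estimates its total reward on $I$ to within about $\theta_I$. Always $\theta_I\le\tau$, and $\theta_W=\tau$.

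\begin{lemma}[Schedules]\label{lem:schedule}
Fix $q$ disjoint cells and a number $x_I\ge0$ for each. Each of the following holds with probability at least $1-e^{-\lambda}$.
\begin{enumerate}
\item[(i)] The sum of $w_I$ over all cells is at most $3\lambda^2|W|$.
\item[(ii)] If $x_I\le\theta_I$ for all $q$ cells, then $\sum_Ix_I\le2\tau\sqrt{\lambda q}$.
\end{enumerate}
\end{lemma}

A fixed precision $\tau$ would let $q$ regimes hide regret $q\tau$. By part~(ii), random precision lets them hide only about $\tau\sqrt q$. This is why STA does not need to know $\Stdec$.

\paragraph{Sentinels.}
A network average can move because all agents move a little or because a few move a lot. To cover all cases we let the $k$th of several random agents test at $k$ times the base tolerance. This takes $1/k^2$ times as many samples, so the whole ladder costs little more than its first rung.

\begin{lemma}[Sentinels]\label{lem:sentinel}
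Fix $z_1,\dots,z_N\in[0,1]$, and draw $i_1,\dots,i_\tau$ independently and uniformly from $[N]$. With probability at least $1-\tau e^{-\lambda}$, for every $\rho\ge1/\tau$,
\[
z_{i_k}\le k\rho\ \text{ for all }k\le\tau
\quad\Longrightarrow\quad
\frac1N\sum_{i=1}^Nz_i\le2\lambda^2\rho .
\]
\end{lemma}

\section{STA and Its Regret and Communication Guarantee}

The inputs of STA are $N,K,T,D,\delta$ and a number $\kappa\ge1$. The value $\kappa=1$ gives minimax regret, and larger values trade regret for silence.

\paragraph{Removing the delay.}
Let $d$ be the least power of two that is at least $D+1$. Cut time into blocks of $d$ rounds and run two independent copies on alternate blocks, in the manner of \citet{weinberger2002}. A copy will call only at the ends of its own blocks. Before its next round, every agent then knows whether there was a call and has received the data. From now on we describe one copy, on its own clock.

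\paragraph{Stages and epochs.}
Stage $\sigma=1,2,4,\dots$ sets $U=T_0/\sigma$ and lets $\tau$ be the least power of two that is at least $\max\{d,\kappa\sqrt{KU/N}\}$. Thus
\begin{equation}\label{eq:capacity}
KU\le N\tau^2 .
\end{equation}
If $\tau>U$, the copy plays arm~1 silently until the end. Otherwise the stage consists of $2\sigma$ \emph{epochs}, each started from scratch. The window $\cU$ of an epoch is the next $U$ rounds, although the epoch may stop early. With public coins, the epoch draws a schedule on $\cU$ and independent uniform agents $i_1,\dots,i_\tau$. The $k$th \emph{sentinel} of arm $a$ is agent $i_k+a$ modulo $N$.

\paragraph{Segments and batches.}
An epoch is a sequence of \emph{segments}. A segment is a run of phased elimination \citep{auer2010} in \emph{batches} $j=0,1,\dots,\log_2\tau$. The window $W_j$ of batch $j$ is the next $2^j\tau$ rounds, and it has its own fresh schedule. A cell always carries the values $w_I,\theta_I$ of its own window.

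When a segment starts, every arm is \emph{active} and has \emph{cap} $c_a=\infty$. An arm that is \emph{parked} after batch $j$ is inactive for the rest of the segment and has cap $c_a=|W_j|$. During a batch $j\ge1$, let $j(a)$ be the last earlier batch of the segment in which $a$ was active.

Evidence about the decision is kept across segments. Arm $a$ is \emph{alive} in a cell $I$ of $\cU$ at round $t\in I$ if
\begin{itemize}
\item $c_a\ge|I|$ in all rounds of $I$ up to and including $t$, and
\item before round $t$, arm $a$ has not been \emph{refuted} on any cell contained in $I$ (see Algorithm~\ref{alg:sta}).
\end{itemize}
The \emph{candidates} are the arms alive in $\cU$ itself.

\paragraph{Sampling.}
There are three kinds of sampling streams, each attached to an arm and a cell.
\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Stream & Runs during its cell when & Served by & Probability per agent\\
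\midrule
audit $(a,I)$ & $I$ is a cell of $\cU$ and $a$ is alive in $I$ & all agents & $w_I/(6\lambda N\tau^2)$\\
screen $(a,W_j)$ & $a$ is active in the current batch $j$ & all agents & $|W_j|/(6\lambda N\tau^2)$\\
watch $(a,I,k)$ & $I$ is a cell of the current $W_j$, $|I|\le c_a$ & $k$th sentinel of $a$ & $w_I/(6\lambda k^2\tau^2)$\\
\bottomrule
\end{tabular}
\end{center}
In each round an agent privately picks at most one stream, with these probabilities, and pulls its arm. If it picks none, it pulls a uniform candidate. The \emph{rate} of a stream is the sum of its probabilities over agents. Its estimate is its total reward divided by its rate, clipped to $[0,|I|]$, where $I$ is its cell. We denote the three estimates by $\hat\mu^{\rm au}(a,I)$, $\hat\mu^{\rm sc}(a,W_j)$ and $\hat\mu^k(a,I)$.

\paragraph{Alarms.}
There is a \emph{check} after every $\tau$th round of a batch. At a check in batch $j\ge1$, the $k$th sentinel of $a$ raises an \emph{alarm} if some completed watch stream $(a,I,k)$ of this batch satisfies
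\begin{equation}\label{eq:alarm}
\left|\frac{\hat\mu^k(a,I)}{|I|}-\frac{\hat\mu^k(a,W_{j(a)})}{|W_{j(a)}|}\right|
>2\gamma k\left(\frac{\theta_I}{|I|}+\frac{\tau}{|W_{j(a)}|}\right).
\end{equation}
The test uses only the sentinel's own rewards.

\begin{algorithm}[H]
\caption{One epoch of STA}\label{alg:sta}
\begin{algorithmic}[1]
\STATE Draw the schedule on $\cU$ and the sentinels. Start a segment: all arms active, $j\leftarrow0$.
\REPEAT
\STATE Draw the schedule on $W_j$. Sample until an alarm, the end of $W_j$, or the end of $\cU$.
\STATE Synchronize.
\FOR{each cell $I$ of $\cU$ whose last round was played in this batch}
\STATE Let $\cA_I$ be the set of arms that were alive in $I$ at all its rounds.
\STATE Refute on $I$ each $a\in\cA_I$ with $\hat\mu^{\rm au}(a,I)<\max_{b\in\cA_I}\hat\mu^{\rm au}(b,I)-2\gamma\theta_I$.
\ENDFOR
\IF{$\cU$ is over}
\STATE End the epoch.
\ELSIF{there was an alarm or $j=\log_2\tau$}
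\STATE Start a new segment: all arms active, $j\leftarrow0$.
\ELSE
\STATE Park each active $a$ with $\hat\mu^{\rm sc}(a,W_j)<\max_{b\text{ active}}\hat\mu^{\rm sc}(b,W_j)-10\Gamma\tau$. Set $j\leftarrow j+1$.
\ENDIF
\UNTIL{there is no candidate for the next round}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[STA regret and communication]\label{thm:upper}
Let $\tau_\star=\kappa\sqrt{KT/(N\bar S)}+D+1$. Under Assumptions~\ref{ass:rewards} and~\ref{ass:sync}, with probability at least $1-\delta$, STA satisfies
\begin{align*}
R_T&=O\bigl(\lambda^7N\bar S\tau_\star\bigr)
=O\Bigl(\lambda^7\bigl(\kappa\sqrt{\bar SKNT}+N\bar S(D+1)\bigr)\Bigr),\\
B_T&=O\Bigl(\lambda\Bigl(1+\frac{T}{\tau_\star^2}+\min\Bigl\{\Stloc,\frac{T}{\tau_\star}\Bigr\}\Bigr)\Bigr).
\end{align*}
The implied constants are absolute.
\end{theorem}

\paragraph{Proof sketch.}
Consider an epoch that meets $s$ regimes. The main claim is that the gaps of an arm sum to $\widetilde O(\tau\sqrt s)$ over the lifetime of any one stream, and over its time as a candidate. Up to the last synchronization this follows from the audits and Lemma~\ref{lem:schedule}. After it, the claim follows from the silence of the sentinels. Sampling rates are small enough that the epoch then costs $\widetilde O(N\tau\sqrt s)$, however many alarms occur. An epoch stops early only if it contains a decision switch. Finally, each segment uses at most $\lambda$ synchronizations, and it contains a local change, lasts at least $\tau^2$ rounds, or is the last of its epoch. Supplement~A gives the full proof.

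\section{Information-Theoretic Lower Bounds}

The protocols in this section may know $S$ and $L$. The first statement identifies the attainable regrets, and its square-root term is standard.

\begin{proposition}[Regret floor]\label{prop:floor}
There is an absolute $c>0$ such that, for $2\le S\le T$, every protocol has
$\E R_T\ge c\min\{NT,\ \sqrt{SKNT}+NS(D+1)\}$
on some instance of $\cI(S,S)$.
\end{proposition}

\begin{theorem}[Communication lower bound]\label{thm:lower}
Let $2\le S\le L$ and $1\le\tau\le T/S$. Suppose that a protocol satisfies
\begin{equation}\label{eq:target}
\E R_T\le\frac{NS\tau}{2200\sqrt{\ln(100N)}}
\end{equation}
on every instance of $\cI(S,L)$. Then on some instance of $\cI(S,L)$,
\[
\E B_T\ge\frac1{300}\Bigl(\frac{T}{\tau^2}+\min\Bigl\{L,\frac T\tau\Bigr\}\Bigr).
\]
For $S=2$ this instance can be chosen with $\Stdec=0$.
\end{theorem}

So a protocol that is merely prepared for two switches must pay for local changes on an instance whose decision never changes.

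\begin{corollary}[The regret--communication frontier]\label{cor:frontier}
There is an absolute constant $C$ with the following property. Let $2\le S\le L$ and
\[
C\log^7(KT)\Bigl(\sqrt{\tfrac{KT}{NS}}+D+1\Bigr)\le\tau\le\frac{T}{CS\sqrt{\log N}} .
\]
Among protocols with $\E R_T\le NS\tau$ on all of $\cI(S,L)$, the least worst-case value of $\E B_T$ on $\cI(S,L)$ is $T/\tau^2+\min\{L,T/\tau\}$, up to factors polylogarithmic in $NKT$.
\end{corollary}

\begin{table}[H]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Term & At $\tau=\sqrt{KT/(NS)}$ & Why STA pays it & Instance that forces it\\
\midrule
$T/\tau^2$ & $SN/K$ & segments time out & weak homogeneous switches\\
$\min\{L,T/\tau\}$ & $\min\{L,\sqrt{SNT/K}\}$ & sentinels raise alarms & cancelling local changes\\
\bottomrule
\end{tabular}
\caption{The two communication costs. The second column corresponds to minimax regret when the delay term is of lower order.}
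\end{table}

\section{Scheduled-Protocol Separation}

Call a protocol \emph{scheduled} if its decisions to call depend only on public coins and on the histories delivered by earlier calls. This covers batched algorithms, periodic scans, and scans triggered by a pooled periodic probe. The next bound adapts the single-change argument of \citet{esfandiari2021} to our model.

\begin{theorem}[Scheduled protocols]\label{thm:scheduled}
Let $S\ge2$ and $1\le\tau\le T/S$. A scheduled protocol with $\E R_T\le NS\tau/2200$ on all of $\cI(S,S)$ has $\E B_T\ge T/(60\tau)$ on some instance of $\cI(S,S)$.
\end{theorem}

Fix $N,K,D$ and allow two changes. For regret $\widetilde O(\sqrt T)$, scheduled protocols need $\widetilde\Omega(\sqrt T)$ synchronizations, while STA uses $O(\log T)$. Periodic monitoring is therefore optimal only when $\Stloc\gtrsim T/\tau$, up to logarithmic factors.

\section{Extension: Gradual Local Drift}

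If local means drift in every round, then $\Stloc=T-1$ however slow the drift is. A finer measure is
\[
\Vloc=\sum_{t=2}^T\max_{i,a}|\mu_{i,a,t}-\mu_{i,a,t-1}| .
\]
STA adapts to it with no modification.

\begin{theorem}[Communication under drift]\label{thm:drift}
\leavevmode
\begin{enumerate}
\item[(a)] On the event of Theorem~\ref{thm:upper},
\[
B_T=O\Bigl(\lambda\Bigl(\bar S+\frac{T}{\tau_\star^2}+\min\Bigl\{\Stloc,\sqrt{\frac{\Vloc T}{\tau_\star}},\frac{T}{\tau_\star}\Bigr\}\Bigr)\Bigr).
\]
\item[(b)] Let $2\le S\le L$, $1\le\tau\le T/S$ and $V\ge\max\{S/\tau,\,S^2\tau/T\}$. If a protocol satisfies \eqref{eq:target} on all instances of $\cI(S,L)$ with $\Vloc\le V$, then on one of them
\[
\E B_T\ge\frac1{300}\Bigl(\frac{T}{\tau^2}+\min\Bigl\{L,\sqrt{\frac{VT}{\tau}},\frac T\tau\Bigr\}\Bigr).
\]
\end{enumerate}
\end{theorem}

Under the conditions of (b) the minimum is at least $S$, so the two bounds match up to logarithmic factors.

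\section{Discussion}

Decision switches determine the best possible regret. Local changes determine how much communication that regret costs, up to a ceiling at which periodic polling becomes optimal. STA attains both optima by using local evidence to decide when to talk and pooled evidence to decide what to play.

\paragraph{Limitations.}
(i)~We count network-wide synchronizations and do not limit message size. The optimal number of bits or point-to-point messages is not determined here.
(ii)~The guarantee concerns the sum \eqref{eq:regret} of global gaps. Sentinels may bear more than their share, and we make no claim for the local-gap regret.
(iii)~The mean path is oblivious, and $T$ and $D$ are known.
(iv)~Theorem~\ref{thm:drift}(b) excludes very small variation budgets.
(v)~Constants and logarithms are not optimized, and we report no experiments.

\clearpage
\section*{Supplementary Material}
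Part~A proves the two sampling lemmas, Theorem~\ref{thm:upper} and Theorem~\ref{thm:drift}(a). Part~B proves the lower bounds and Corollary~\ref{cor:frontier}.

We use two standard inequalities. First, if $Y_1,\dots,Y_n\in[0,1]$ are adapted and have conditional means $y_l$, then $\exp(\sum_lY_l-2\sum_ly_l)$ has expectation at most one. Hence
\begin{equation}\label{eq:chernoff}
\textstyle\sum_lY_l\le2\sum_ly_l+\lambda\qquad\text{with probability at least }1-e^{-\lambda}.
\end{equation}
Second, consider martingale differences bounded by $b$ in absolute value, whose conditional variances sum to at most $v$. Their sum is at most $\sqrt{2v\lambda}+b\lambda$ in absolute value with probability at least $1-2e^{-\lambda}$ \citep{freedman1975}.

\appendix
\section{Proof Details for the Upper Bound}

We analyze one copy. Restricting the instance to its rounds does not increase $T$, $\Stdec$, $\Stloc$ or $\Vloc$. Every completed batch lasts a multiple of $\tau$, and $d$ divides $\tau$, so calls do occur only at ends of blocks. Windows may reach past the rounds actually played; regret is summed over played rounds only.

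\subsection{Sampling Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
(i) We have $\E w_I=|I|(1+\ln(|W|/|I|))\le\lambda|I|$, and there are at most $\lambda$ cell lengths. Thus $\sum_I\E w_I\le\lambda^2|W|$. Apply \eqref{eq:chernoff} to the variables $w_I/|W|$.

(ii) Call $I$ small if $x_I\le\tau\sqrt{|I|/|W|}$, and large otherwise. By Cauchy--Schwarz and disjointness, small cells contribute at most $\tau\sqrt q$. If $\sum_{\rm large}x_I^2\le\lambda\tau^2$, large cells contribute at most $\tau\sqrt{\lambda q}$ and the conclusion holds surely. Suppose instead that this sum exceeds $\lambda\tau^2$. For a large cell, $x_I\le\theta_I$ forces $u_I\ge x_I^2/\tau^2$, which has probability at most $\exp(-x_I^2/\tau^2)$. By independence, the premise of (ii) then has probability at most $e^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sentinel}]
For $k>\lambda$, the draws $i_1,\dots,i_k$ all miss the $\lceil N\lambda/k\rceil$ agents with the largest values with probability at most $(1-\lambda/k)^k\le e^{-\lambda}$. So with probability at least $1-\tau e^{-\lambda}$, for every $k\le\tau$, at most a fraction $\lambda/k$ of the agents have $z_i>\max_{l\le k}z_{i_l}$. Under the premise this maximum is at most $k\rho$. Since $z_i\le1\le\tau\rho$, we have $z_i\le\rho+\rho\sum_{k\le\tau}\1\{z_i>k\rho\}$. The average is therefore at most $\rho(1+\lambda\sum_{k\le\tau}1/k)\le2\lambda^2\rho$.
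\end{proof}

For an interval $I$, let $I^-$ be the interval of the same length immediately before it.

\begin{lemma}[Partition]\label{lem:partition}
Let $J$ be an interval of rounds in a window $W$ that meets at most $s$ regimes. There is a partition $\cP(J)$ of $J$ into at most $6\lambda s$ cells such that each cell $I$ is a single round or has $I^-\cup I$ inside one regime. It depends only on $W$, $J$ and the regimes.
\end{lemma}

\begin{proof}
Let $J'$ be the intersection of $J$ with a regime. Call a cell $I\subseteq J'$ admissible if $|I|=1$ or $I^-\cup I\subseteq J'$. The maximal admissible cells partition $J'$. If $I\ne W$ is one of them, its parent $P$ satisfies $P^-\cup P\not\subseteq J'$. Hence $I$ lies among the first $4|I|$ or the last $2|I|$ rounds of $J'$. There are thus at most six such cells of each length.
\end{proof}

For the family $\cP(J)$, the bound in Lemma~\ref{lem:schedule}(ii) is at most $5\lambda\tau\sqrt s$.

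\subsection{Feasibility and the Good Event}

If batch $j$ is started, its segment has already used $(2^j-1)\tau$ rounds of $\cU$, and at least $\tau$ more remain. Therefore
\begin{equation}\label{eq:windows}
|W_j|\le\min\{U,\tau^2\},\qquad\sum_{\text{batches of an epoch}}|W_j|\le2U .
\end{equation}
For the second bound, a segment with last batch $j$ has total window length below $2^{j+1}\tau$. It occupies at least $2^j\tau$ rounds of $\cU$, counting up to the next check if the horizon intervenes.

By \eqref{eq:capacity} and \eqref{eq:windows}, an agent's audit probabilities in one round sum to at most $1/6$, and so do its screen probabilities. For each $k$, the agent is the $k$th sentinel of at most $\lceil K/N\rceil$ arms, and $\lceil K/N\rceil|W_j|/\tau^2\le2$. Since $\sum_kk^{-2}\le2$, its watch probabilities sum to at most $2/3$. So the sampling rule is well defined.

For a fully played batch $j$ of a segment, write
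\[
\epsilon_j=2^{-j}=\frac{\tau}{|W_j|},\qquad
m_j(a)=\frac{\mubar(a,W_j)}{|W_j|},\qquad
M_j=\max_{a\text{ active in batch }j}m_j(a).
\]
Let $\widetilde R$ be the sum, over agents and rounds, of the expected gap of the pull given the past and the current schedules.

\begin{lemma}[Good event]\label{lem:good}
With probability at least $1-\delta/2$ all of the following hold.
\begin{enumerate}
\item[(G1)] Every audit or screen stream that runs through its whole cell $I$ estimates $\mubar(a,I)$ within $\gamma\theta_I$. Every such watch stream $(a,I,k)$, served by agent $i$, estimates $\mu_i(a,I)$ within $\gamma k\theta_I$.
\item[(G2)] For every epoch, arm $a$ and pair of intervals $I,I'$, the implication of Lemma~\ref{lem:sentinel} holds for the sentinels of $a$ and $z_i=\bigl|\mu_i(a,I)/|I|-\mu_i(a,I')/|I'|\bigr|$.
\item[(G3)] Lemma~\ref{lem:schedule}(i) holds for every window. Lemma~\ref{lem:schedule}(ii) holds for every family $\cP(J)$ with the following numbers:
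\[
\begin{aligned}
x_I&=\Delta(a,I)/(4\gamma)&&\text{in an epoch window, for each arm }a,\\
x_I&=\bigl(\textstyle\max_a\mubar(a,I)-|I|(M_{j-1}+\Gamma\epsilon_{j-1})\bigr)_+/\Gamma&&\text{in the window of a batch }j\ge1.
\end{aligned}
\]
\item[(G4)] The regret of the copy is at most $2\widetilde R+\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (G1), let $r$ be the rate of the stream. Put $\theta=\theta_I$, or $\theta=k\theta_I$ for a watch stream, so that $|I|/r=6\lambda\theta^2$. If $\theta>|I|$, clipping gives the claim. Otherwise, order the contributions to the estimate by round and then by agent, and center them. Set them to zero once the stream has stopped, which is known before each round. They are martingale differences bounded by $1/r\le6\lambda\theta$, and their conditional variances sum to at most $|I|/r$. By Freedman's inequality their sum is at most $\sqrt{12}\lambda\theta+6\lambda^2\theta\le\gamma\theta$ in absolute value, except with probability $2e^{-\lambda}$. Clipping does not increase the error.

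For (G2) and (G3), condition on the past at the moment when the sentinels or the schedule are drawn. The window and the numbers $z_i$ and $x_I$ are then fixed, and the sentinels of any one arm are independent and uniform. Item (G4) is \eqref{eq:chernoff}.

There are at most $T_0$ epochs, $T_0$ batches, $2T_0$ cells per window, $T_0$ sentinels per arm and $T_0^2$ intervals. The four failure probabilities are thus at most $10KT_0^3$, $KT_0^6$, $3KT_0^3$ and $1$ times $e^{-\lambda}$. Their sum is at most $15KT_0^6e^{-\lambda}\le\delta/2$.
\end{proof}

The rest of Part~A takes place on this event.

\subsection{Consequences of Silence}

Fix an epoch, and let $s$ be the number of regimes that its played rounds meet. Call a round \emph{quiet} if some check of its batch, held at or after that round, passes without an alarm. A cell is quiet if all its rounds are. In each batch, only the last $\tau$ played rounds can fail to be quiet.

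Let $I$ be a quiet cell of a batch $j\ge1$ with $|I|\le c_a$. No sentinel of $a$ satisfied \eqref{eq:alarm}. By (G1), the true averages of the $k$th sentinel on $I$ and on $W_{j(a)}$ differ by at most $k\rho$, where $\rho=3\gamma(\theta_I/|I|+\epsilon_{j(a)})\ge1/\tau$. Since $6\lambda^2\gamma=\Gamma$, item (G2) gives
\begin{equation}\label{eq:silence}
\bigl|\mubar(a,I)-|I|\,m_{j(a)}(a)\bigr|\le\Gamma\bigl(\theta_I+|I|\epsilon_{j(a)}\bigr).
\end{equation}

\begin{lemma}[Quiet cells]\label{lem:quiet}
Let $I$ be a quiet cell of a batch $j\ge1$, and put $M=M_{j-1}$. For every arm $a$:
\begin{enumerate}
\item[(a)] $\mubar(a,I)\le|I|(M+\Gamma\epsilon_{j-1})+\Gamma\theta_I$.
\item[(b)] If $|I|\le c_a$, then $\mubar(a,I)\ge|I|M-\Gamma\tau-32\Gamma|I|\epsilon_{j(a)}$.
\item[(c)] If $|I|=c_a$, then $\Delta(a,I)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $l$ be a batch that is followed by a parking step. By (G1) and $2\gamma\le\Gamma$, an arm attaining $M_l$ stays active, and
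\begin{equation}\label{eq:screen}
\begin{aligned}
m_l(a)&\le M_l-9\Gamma\epsilon_l&&\text{if $a$ is parked in that step},\\
m_l(a)&\ge M_l-11\Gamma\epsilon_l&&\text{if $a$ stays active}.
\end{aligned}
\end{equation}
For $1\le l<j$ the cell $W_l$ is quiet. So \eqref{eq:silence} gives $|m_l(a)-m_{l-1}(a)|\le3\Gamma\epsilon_l$ for every arm active in batch $l$. These arms were active in batch $l-1$, and one of them attains $M_{l-1}$. Hence $|M_l-M_{l-1}|\le3\Gamma\epsilon_l$. Summing a geometric series,
\[
|M-M_l|\le3\Gamma\epsilon_l\qquad(0\le l<j).
\]

Now put $l=j(a)$. We claim that $m_l(a)\ge M-31\Gamma\epsilon_l$. This is trivial for $l=0$. For $l\ge1$, arm $a$ stayed active after batch $l-1$, so
\[
m_l(a)\ge m_{l-1}(a)-3\Gamma\epsilon_l\ge M_{l-1}-25\Gamma\epsilon_l\ge M-31\Gamma\epsilon_l .
\]
With \eqref{eq:silence} this proves (b).

If $a$ is active, then $l=j-1$ and $m_l(a)\le M$, so \eqref{eq:silence} gives (a). If $a$ is parked, then $m_l(a)\le M-6\Gamma\epsilon_l$. For $|I|\le c_a$ we get
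\[
\mubar(a,I)\le|I|M+\Gamma\theta_I-5\Gamma|I|\epsilon_l ,
\]
which implies (a). For $|I|=c_a$ we have $|I|\epsilon_l=\tau$, so $\mubar(a,I)\le|I|M-4\Gamma\tau$. A longer quiet cell is a union of such cells, so (a) holds for it too.

For (c), let $b$ be an active arm with $m_{j-1}(b)=M$. Since $|I|=c_a\le|W_{j-1}|$, inequality \eqref{eq:silence} gives $\mubar(b,I)\ge|I|M-2\Gamma\tau>\mubar(a,I)$.
\end{proof}

\begin{lemma}[Gaps between synchronizations]\label{lem:batch}
If $J$ is an interval of played rounds of one batch and $|J|\le c_a$, then $\Delta(a,J)\le16\lambda\Gamma\tau\sqrt s$.
\end{lemma}

\begin{proof}
Batch $0$ has at most $\tau$ rounds, so let $j\ge1$. Let $J'$ be the quiet part of $J$. The other rounds contribute at most $\tau$.

By Lemma~\ref{lem:quiet}(a), the numbers of (G3) satisfy $x_I\le\theta_I$ on $\cP(J')$. Each of these cells lies in one regime, and $|J'|\epsilon_{j-1}\le2\tau$. Hence
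\[
\sum_{t\in J'}\mubar_{a_t^\star,t}=\sum_{I\in\cP(J')}\max_b\mubar(b,I)\le|J'|M_{j-1}+2\Gamma\tau+5\lambda\Gamma\tau\sqrt s .
\]
The interval $J'$ is also a disjoint union of at most $2\lambda$ cells, each of length at most $c_a$. Moreover $|J'|\epsilon_{j(a)}\le2\tau$, whether $a$ is active or parked. By Lemma~\ref{lem:quiet}(b),
\[
\mubar(a,J')\ge|J'|M_{j-1}-2\lambda\Gamma\tau-64\Gamma\tau .
\]
Subtract, and use $\lambda\ge8$.
\end{proof}

\begin{lemma}[Caps do not go stale]\label{lem:cap}
If arm $a$ has a finite cap $c$ in round $t$, then $\Delta_{t'}(a)>0$ for some $t'\in[t-2c,t-1]$.
\end{lemma}

\begin{proof}
Tile time by intervals of length $c$, starting with the batch after which $a$ was parked. Later batches of the segment have lengths divisible by $c$, so the later tiles are cells of those batches. Let $I$ be the tile before the one that contains $t$. Then $I\subseteq[t-2c,t-1]$. If $I$ is the first tile, \eqref{eq:screen} gives $\Delta(a,I)>0$. Otherwise $I$ ends at a check, because $\tau$ divides $c$. That check raised no alarm, since the segment is still running at $t$. So Lemma~\ref{lem:quiet}(c) gives $\Delta(a,I)>0$.
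\end{proof}

\subsection{Regret of One Epoch}

By (G1), an arm refuted on $I$ has $\Delta(a,I)>0$. An arm $a\in\cA_I$ that is not refuted on $I$ satisfies
\begin{equation}\label{eq:unrefuted}
\mubar(b,I)-\mubar(a,I)\le4\gamma\theta_I\qquad\text{for all }b\in\cA_I .
\end{equation}
Put $Z=17\lambda\Gamma\tau\sqrt s$.

\begin{lemma}[Gaps over a lifetime]\label{lem:life}
Let $I_0$ be a cell of $\cU$, and let $P$ be the set of played rounds at which $a$ is alive in $I_0$. Then $\Delta(a,P)\le Z$.
\end{lemma}

\begin{proof}
The set $P$ is a prefix of $I_0$; assume that it is nonempty. Write $P=J\cup J_1$, where $J_1$ is the part of $P$ in the batch that contains its last round. In that batch $c_a\ge|I_0|\ge|J_1|$. So Lemma~\ref{lem:batch} gives $\Delta(a,J_1)\le16\lambda\Gamma\tau\sqrt s$.

Take $I\in\cP(J)$, with the partition formed in $\cU$, and let $a^\star$ be the best arm of its regime. We claim that $a^\star\in\cA_I$. It is not refuted on any cell inside $I$. Suppose that it had a cap $c<|I|$ at some $t\in I$. Then $|I|\ge2c\ge2$, so $[t-2c,t-1]\subseteq I^-\cup I$ lies in the regime. This contradicts Lemma~\ref{lem:cap} and proves the claim.

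Arm $a$ is also in $\cA_I$, because $I\subseteq P\subseteq I_0$. The cell $I$ was evaluated before $J_1$ began, and $a$ is still alive in $I_0$ during $J_1$. So $a$ was not refuted on $I$, and \eqref{eq:unrefuted} gives $\Delta(a,I)\le4\gamma\theta_I$. This holds for all $I\in\cP(J)$. By (G3), $\Delta(a,J)\le20\gamma\lambda\tau\sqrt s\le\lambda\Gamma\tau\sqrt s$.
\end{proof}

\begin{lemma}[One epoch]\label{lem:epoch}
The epoch contributes at most $4\lambda NZ=O(\lambda^6N\tau\sqrt s)$ to $\widetilde R$. If it stops because no candidate is left, then $s\ge2$.
\end{lemma}

\begin{proof}
A stream contributes its rate times the sum of the gaps of its arm over the rounds in which it runs. That sum is at most $Z$, by Lemma~\ref{lem:life} for audit streams and by Lemma~\ref{lem:batch} for the others. By (G3), \eqref{eq:windows} and \eqref{eq:capacity}, the rates of all audit, screen and watch streams of the epoch add up to at most
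\[
\frac{K}{6\lambda\tau^2}\bigl(3\lambda^2U+2U+2\cdot3\lambda^2\cdot2U\bigr)\le3\lambda N .
\]

It remains to count the pulls of candidates. The candidate set only shrinks. Order the arms by their last round as a candidate, latest first. While the $k$th arm is a candidate there are at least $k$ candidates, so each agent picks it in this way with probability at most $1/k$. By Lemma~\ref{lem:life} with $I_0=\cU$, these pulls contribute at most $NZ\sum_{k\le K}1/k\le\lambda NZ$.

If no candidate is left, every arm has been refuted or parked during the epoch. In either case it had a positive gap in some round of the epoch. So $a_t^\star$ is not constant on the epoch.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Theorem~\ref{thm:drift}(a)}

Write $\tau_\sigma$ for the value of $\tau$ in stage $\sigma$.

\emph{Stages.}
Suppose that stage $\sigma$ is completed. At most $\sigma$ of its $2\sigma$ epochs use their whole window, since $\sigma U=T_0\ge T$. By Lemma~\ref{lem:epoch} each of the others contains a switch, so $\sigma\le\Stdec$. Every started stage therefore has $\sigma\le2\bar S$. There are at most $\lambda$ stages and at most $8\bar S$ epochs. By the definition of $\tau_\sigma$, every started stage satisfies
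\begin{equation}\label{eq:stage}
\tau_\sigma\ge\tau_\star/3,\qquad
\tau_\sigma\sqrt\sigma\le d\sqrt\sigma+2\kappa\sqrt{KT_0/N}=O\bigl(\tau_\star\sqrt{\bar S}\bigr).
\end{equation}

\emph{Regret.}
The regime counts $s_e$ of the epochs of stage $\sigma$ sum to at most $2\sigma+\Stdec\le5\bar S$. By Cauchy--Schwarz, $\sum_e\sqrt{s_e}\le\sqrt{10\sigma\bar S}$. By Lemma~\ref{lem:epoch} and \eqref{eq:stage}, the stage contributes $O(\lambda^6N\bar S\tau_\star)$ to $\widetilde R$. A final stage with $\tau_\sigma>U$ contributes at most $NT\le N\sigma\tau_\sigma=O(N\bar S\tau_\star)$. Summing over stages and using (G4) gives the regret bound.

\emph{Communication.}
Each synchronization closes a batch of at least $\tau_\star/3$ rounds, so there are at most $3T/\tau_\star$ of them.

For a second bound, note that a segment contains at most $\lambda$ synchronizations. At most $8\bar S$ segments are the last of their epoch. At most $9T/\tau_\star^2$ segments complete batch $\log_2\tau$. Every other segment ends with an alarm.

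Consider a segment of length $n$ that ends with an alarm. By \eqref{eq:alarm} and (G1), the true averages of one local mean over two intervals of this segment differ by more than $\tau/|W_{j(a)}|\ge\tau_\star/(3n)$. So the segment contains a local change, and the local variation $v$ inside it satisfies $1\le\sqrt{3vn/\tau_\star}$. Segments are disjoint. By Cauchy--Schwarz there are at most $\min\{\Stloc,\sqrt{3\Vloc T/\tau_\star}\}$ such segments.

The copy therefore synchronizes at most
\[
\min\Bigl\{\frac{3T}{\tau_\star},\ \ \lambda\Bigl(8\bar S+\frac{9T}{\tau_\star^2}+\min\Bigl\{\Stloc,\sqrt{\frac{3\Vloc T}{\tau_\star}}\Bigr\}\Bigr)\Bigr\}
\]
times. Adding the two copies proves Theorem~\ref{thm:drift}(a). Since $\bar S\le\Stloc+1$, it also proves Theorem~\ref{thm:upper}.\qed

\section{Proof Details for the Lower Bounds}

Except in Proposition~\ref{prop:floor} we may take $D=0$, because agents can simulate a delay by ignoring delivered data for $D$ rounds. All rewards are Bernoulli.

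\subsection{Slotted Instances}

Let $m=\lfloor S/2\rfloor\ge S/3$. Take $Q\ge m$ consecutive \emph{slots} of $n$ rounds, where $Qn\le T$. Means are constant within a slot and do not change after the last one. A slot is \emph{open} if fewer than $m$ earlier slots were special. An open slot is \emph{special} with probability $p=m/(3Q)\le1/3$, by an independent coin. All other slots are \emph{ordinary}. By Markov's inequality each slot is open with probability at least $2/3$.

At every agent, arm~1 has mean $1/2$ and arms $3,\dots,K$ have mean $0$. The global mean of arm~2 is $1/2+\eta$ in special slots and $1/2-\eta$ in ordinary slots. Hence $\Stdec\le2m\le S$. The instance is drawn before play begins.

Consider an open slot. Condition on all coins of the protocol and on everything that happened in earlier slots. Let $r$ be the conditional expected regret in the slot. Let $\pi$ be the conditional probability that the slot is ordinary and contains a call. Each construction below will satisfy
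\begin{equation}\label{eq:slot}
r\ge\tfrac14\,p\eta Nn\,(1-10\pi).
\end{equation}
As $r\ge0$, this needs to be checked only when $\pi\le1/10$.

\begin{lemma}[Averaging]\label{lem:average}
Assume \eqref{eq:slot}. If $\E R_T<NS\eta n/108$ on every instance in the support, then $\E B_T\ge Q/30$ on one of them. For $S=2$ it can be chosen with no special slot.
\end{lemma}

\begin{proof}
Let $B^\circ\le B_T$ count the open ordinary slots that contain a call. Sum \eqref{eq:slot} over open slots and average over the instance:
\[
\E R_T\ge\tfrac14p\eta Nn\bigl(\tfrac23Q-10\,\E B^\circ\bigr).
\]
If $\E B^\circ\le Q/30$, the right side is at least $m\eta Nn/36\ge NS\eta n/108$, a contradiction.

For $S=2$, the open ordinary slots are those before the first special one. Up to that slot, the run can be coupled with a run in which all slots are ordinary. So $\E B^\circ$ is at most the expected number of calls in the latter run.
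\end{proof}

\subsection{Cancelling Local Changes}\label{app:cancel}

Split the agents into two groups of sizes $N_1,N_2\ge N/3$. In each slot, group $g$ has a bit $x_g$, and its agents have mean
\[
\frac12+\frac{N}{N_g}\,\eta\Bigl(2x_g-\frac32\Bigr)
\]
on arm~2. For $\eta\le1/9$ this lies in $[0,1]$. The global mean is $1/2+\eta(2x_1+2x_2-3)$. A special slot has state $(x_1,x_2)=(1,1)$. An ordinary slot has state $(1,0)$ or $(0,1)$, by an independent fair coin. Then $\Stloc\le Q$ and $\Vloc\le6\eta Q$.

Write $r_x$ for the conditional regret in an open slot with state $x$, and $\beta_x$ for the conditional probability of a call. Couple the three runs by giving each agent one reward table for each value of its own bit. With probability at least $1-\beta_{10}-\beta_{01}$, neither ordinary run contains a call. On this event, induction over rounds shows that in state $(1,1)$ group~1 acts as in state $(1,0)$, group~2 acts as in state $(0,1)$, and nobody calls.

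Each of these $Nn$ pulls costs at least $\eta$ in one of the three runs. A pull of arm~2 costs $\eta$ in the matching ordinary run, and any other pull costs at least $\eta$ in the special run. Thus
\[
r_{10}+r_{01}+r_{11}\ge\eta Nn(1-\beta_{10}-\beta_{01}).
\]
Each state has probability at least $p$, and $\pi\ge(\beta_{10}+\beta_{01})/3$. So $r\ge p\eta Nn(1-3\pi)$, which gives \eqref{eq:slot}.

\subsection{Weak Homogeneous Switches}\label{app:weak}

Now give all agents the same means. Put $\ell=\ln(100N)$ and $\eta=1/(20\sqrt{n\ell})$. Then $\Stloc\le S$ and $\Vloc\le2\eta S$. Use the subscript $0$ for an ordinary open slot and $1$ for a special one.

Let $Y$ be the sum of one agent's $n$ rewards on arm~2 in the slot, observed or not. The log-likelihood ratio of that agent's reward table is $(2Y-n)\ln\frac{1+2\eta}{1-2\eta}$, and the logarithm is at most $5\eta$. By Hoeffding's inequality, in a special slot $2Y-n\le2\eta n+\sqrt{2n\ell}$ except with probability $e^{-\ell}$. In that case the log-likelihood ratio is at most $1/(40\ell)+\sqrt2/4<\ln2$. Hence every $[0,1]$-valued function $f$ of one agent's table satisfies
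\begin{equation}\label{eq:lr}
\E_1f\le2\,\E_0f+\frac1{100N}.
\end{equation}

Define the \emph{isolated run} of an agent as its behavior when no call made in the slot is delivered. Under our conditioning this is a function of its own table, so the isolated runs are independent. The real run contains a call exactly when some isolated run does. If none does, the real and isolated runs coincide.

Let $\alpha_i$ be the probability that agent $i$ calls in its isolated run in an ordinary slot. The probabilities of a call in the real run satisfy
\[
\beta_0=1-\prod_i(1-\alpha_i)\ge\tfrac12\min\Bigl\{1,\sum_i\alpha_i\Bigr\},\qquad
\beta_1\le\min\Bigl\{1,\ 2\sum_i\alpha_i+0.01\Bigr\}.
\]
The second bound is \eqref{eq:lr} with a union bound. Together they give $\beta_1\le4\beta_0+0.01$.

Let $y_0,y_1$ be the expected fractions of pulls of arm~2 in the isolated runs. By \eqref{eq:lr}, $y_1\le2y_0+0.01$. The conditional regrets satisfy $r_0\ge\eta Nn(y_0-\beta_0)$ and $r_1\ge\eta Nn(1-y_1-\beta_1)$. Since $1-p\ge2p$ and $\pi\ge2\beta_0/3$,
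\[
r\ge p(2r_0+r_1)\ge p\eta Nn(0.98-6\beta_0)\ge p\eta Nn(0.98-9\pi).
\]
This gives \eqref{eq:slot}.

\subsection{Choice of Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:drift}(b) and Theorem~\ref{thm:lower}]
Put $Q^\star=\min\{L,\sqrt{VT/\tau},T/\tau\}$. The hypotheses give $S\le Q^\star\le T$.

First use Section~\ref{app:cancel} with $Q=\lfloor Q^\star\rfloor$, $n=\lfloor T/Q\rfloor$ and $\eta=Q\tau/(9T)\le1/9$. Then $\Stloc\le L$, $\Vloc\le Q^2\tau/T\le V$ and $\eta n\ge\tau/18$. So \eqref{eq:target} implies the regret hypothesis of Lemma~\ref{lem:average}, and some instance has $\E B_T\ge Q^\star/60$.

If $T/\tau^2<4S$, the same instance has $\E B_T\ge T/(240\tau^2)$. Otherwise use Section~\ref{app:weak} with $n=\lceil\tau^2\rceil$ and $Q=\lfloor T/n\rfloor\ge T/(4\tau^2)\ge S$. Here $\Vloc\le S/\tau\le V$ and $\eta n\ge\tau/(20\sqrt\ell)$. Lemma~\ref{lem:average} applies again, and some instance has $\E B_T\ge T/(120\tau^2)$.

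In either case, the largest of the expectations found is at least $\max\{Q^\star/60,\,T/(240\tau^2)\}\ge(Q^\star+T/\tau^2)/300$. This proves Theorem~\ref{thm:drift}(b).

For Theorem~\ref{thm:lower} take $V=L$. The condition on $V$ holds because $1\le\tau\le T/S$, and $\sqrt{LT/\tau}\ge\min\{L,T/\tau\}$. The claim for $S=2$ is the last part of Lemma~\ref{lem:average}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheduled}]
Use the means of Section~\ref{app:cancel} with $Q=\lfloor T/\tau\rfloor$, $n=\lfloor T/Q\rfloor$ and $\eta=Q\tau/(9T)$, but give every ordinary slot the state $(0,1)$. Then $\Stloc\le S$. For a scheduled protocol, our conditioning determines whether the slot contains a call. If it does, then $\pi\ge2/3$ and \eqref{eq:slot} is trivial. If it does not, the actions of group~2 have the same law in both states, so $r\ge p\eta nN_2\ge p\eta Nn/3$. Apply Lemma~\ref{lem:average}, using $\eta n\ge\tau/18$.
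\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
We use the following form of the classical lower bound \citep[proof of Theorem~5.1]{auer2002}. There is an absolute $c'>0$ such that, for all $K\ge2$ and $h\ge1$, some prior on stationary Bernoulli $K$-armed instances forces every learner with $h$ pulls to incur an expected sum of gaps of at least $c'\min\{h,\sqrt{Kh}\}$.

Concatenate $S$ independent draws from this prior. Let each be shared by all agents and last $\lfloor T/S\rfloor$ rounds, with the last one continuing to the horizon. On each piece a single learner with $h=N\lfloor T/S\rfloor$ pulls can simulate the protocol. This gives regret $\Omega(\min\{NT,\sqrt{SKNT}\})$.

For the delay term, use Section~\ref{app:cancel} with $Q=m$, $\eta=1/9$ and $n=\min\{D+1,\lfloor T/m\rfloor\}$. No call made in a slot is delivered within that slot. The actions in the coupled runs therefore always match, and $r\ge p\eta Nn$. Summing over open slots gives $\Omega(N\min\{S(D+1),T\})$. Take the larger of the two bounds.
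\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
Multiplying or dividing $\tau$ by $\alpha\ge1$ changes $T/\tau^2+\min\{L,T/\tau\}$ by a factor of at most $\alpha^2$. For the lower bound, apply Theorem~\ref{thm:lower} with $2200\sqrt{\ln(100N)}\,\tau$ in place of $\tau$.

For the upper bound, run STA with $\delta=1/T$ and with $\kappa\ge1$ defined by
\[
\kappa\sqrt{\frac{KT}{N(S+1)}}+D+1=\frac{\tau}{C\log^7(KT)} .
\]
Both bounds of Theorem~\ref{thm:upper} are nondecreasing in $\Stdec$ and $\Stloc$, so their values at $(S,L)$ hold on all of $\cI(S,L)$. The failure event adds at most $N$ to $\E R_T$ and at most $1$ to $\E B_T$. For $C$ large enough, $\E R_T\le NS\tau$.
\end{proof}

\end{document}
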